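# Interdependent Defense Games: The Complexity of Equilibria under One, Two and Arbitrarily Many Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *interdependent defense (IDD) games* of Chan, Ceyko and Ortiz, sites decide whether to invest against a strategic attacker whose attacks can transfer one hop through a network. All equilibria can be computed in polynomial time when there is one attack and investment never blocks transfers. We show that computing one equilibrium to inverse-polynomial accuracy becomes PPAD-complete, even on acyclic networks, if investment blocks transfers with any fixed positive probability, or if a second attack is allowed. We also give an approximation scheme for all networks and protection levels. For any fixed number of attacks and any fixed additive error, measured at each site relative to its loss, it uses a *linear* number of arithmetic operations. Our main result concerns an attacker who may strike any set of sites. The problem is then complete for $\mathrm{PPAD}^{\mathrm{NP}}$ at some *constant* error, even on bounded-degree networks, and even if the sites need only be near-optimal on average.

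## 1 INTRODUCTION

Interdependent security games [Kunreuther and Heal, 2003] describe agents, such as airlines or network operators, whose investments in protection affect one another's risk. Chan, Ceyko and Ortiz [2012] replaced the fixed source of risk with a strategic attacker. In the resulting IDD games, attack probabilities are a prediction of the model and need not be estimated from rare events. To obtain that prediction, one has to compute an equilibrium.

The model lets the attacker choose any set of targets and lets investment block some transferred attacks. Its exact algorithm needs two restrictions: there is only one attack, and investment blocks no transfers. The first was motivated by the size of the attacker's strategy space, and games violating the second were treated by heuristics. This paper asks what can be computed without them.

**Related Work.** For a single attack, Chan and Ortiz [2015] proved that it is hard to decide whether a given attacker strategy extends to an equilibrium. They also gave an FPTAS for directed trees with one source (see also Chan et al. [2017]). We know of no published result on the complexity of finding one equilibrium on general networks once either restriction is removed. Polynomial-time algorithms exist for neighboring models, including one defender facing several attacks with additive payoffs [Korzhyk et al., 2011] and many defenders facing an attacker who chooses a path [Kaźmierowski and Dziubiński, 2023].

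Our PPAD-hardness proofs start from Pure-Circuit [Deligkas et al., 2022]. The single-attack proof uses a crowding-out effect like the one in directed public goods games [Papadimitriou and Peng, 2021].

Our main proof builds on the Euclidean fixed-point problem of Rubinstein [2016], who also introduced probabilistically checkable proofs (PCPs) into reductions within PPAD. Hardness at constant average error for polymatrix games is the PCP-for-PPAD conjecture of Babichenko et al. [2016], proved in a recent preprint [OpenAI, 2026]. We do not use that result. Our theorem concerns the oracle class $\mathrm{PPAD}^{\mathrm{NP}}$, which lies at the second level of the hierarchy of total search problems studied by Kleinberg et al. [2021].

**Our Contribution.** Let $K$ be the number of simultaneous attacks allowed. Let $\alpha$ be the probability that a transfer gets past a site that has invested. The table shows the complexity of finding an $\epsilon$-equilibrium (Definition 1).

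| Games | Constant $\epsilon$ | Inverse-polynomial $\epsilon$ |
|---|---|---|
| $K=1$, $\alpha=1$ | polynomial [Chan et al., 2012] | polynomial [Chan et al., 2012] |
| $K=1$, any fixed rational $\alpha<1$ | linear (Theorem 1) | PPAD-complete (Theorem 2) |
| $K=2$, $\alpha=1$ | linear (Theorem 1) | PPAD-complete (Theorem 3) |
| any fixed $K$, arbitrary $\alpha_i$ | linear (Theorem 1) | PPAD-complete (Theorem 2) |
| unrestricted $K$, even with $\alpha=1$ | $\mathrm{PPAD}^{\mathrm{NP}}$-complete for small $\epsilon$ (Theorem 4) | $\mathrm{PPAD}^{\mathrm{NP}}$-complete (Theorem 4) |

The fourth row refers to the class of games whose budget is at most a fixed constant.

Both restrictions behind the exact algorithm are therefore needed, unless PPAD is polynomial-time solvable. For bounded $K$, however, a set of targets whose size is independent of the network suffices for an approximate equilibrium.

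Theorem 4 says more than that the attacker's best response is NP-hard. Even with a free SAT solver, no polynomial-time algorithm reaches a certain constant error, unless every problem in $\mathrm{PPAD}^{\mathrm{NP}}$ can be solved in that way. This covers every polynomial-time method built on a best-response oracle for the attacker.

## 2 IDD GAMES

There are $n$ sites. Site $i$ has an investment cost $C_i$, a loss $L_i>0$ and a transfer vulnerability $\alpha_i\in[0,1]$. Attacking it costs $c_i$. If $i$ is attacked and has not invested, it is harmed with probability $p_i$, and it passes the attack to $j\ne i$ with probability $q_{ij}$. We put $q_{ii}\equiv p_i$ and require $\sum_j q_{ij}\le1$. The network $E$ consists of the pairs $(i,j)$ with $i\neq j$ and $q_{ij}>0$. Let $\rho_i\equiv C_i/L_i$ and $\Delta_i\equiv\rho_i/p_i$. A game is *transfer-vulnerable* if every $\alpha_i=1$.

An *attack* is a set $S$ of at most $K\le n$ sites, and $b_i$ is the indicator of $i\in S$. Site $i$ invests with probability $x_i$, and $u_i\equiv1-x_i$. The probability that no transfer reaches $i$ is
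$$s_i(S,x)\equiv\prod_{j\in S\setminus\{i\}}(1-u_jq_{ji}),$$
and $r_i\equiv1-s_i$. Investing costs $C_i+\alpha_ir_iL_i$, and not investing costs $(b_ip_is_i+r_i)L_i$. In units of $L_i$, investment thus has price $\rho_i$ and benefit
$$\beta_i(S,x)\equiv b_ip_is_i+(1-\alpha_i)r_i .$$
The attacker receives the total damage minus the cost of the attack:
$$U(S,x)\equiv\sum_iL_i(\alpha_ir_i+u_i\beta_i)-\sum_{i\in S}c_i .$$
These formulas extend by expectation to a distribution $y$ over attacks, which we represent as an explicit list. We write $y_i\equiv\Pr[i\in S]$.

All our games, including the hard instances, satisfy the two parameter assumptions of Chan et al. [2012].

**Assumption 1** *For every $i$, $0<C_i<p_iL_i$ and $0<c_i<p_iL_i+\sum_{j\ne i}q_{ij}\alpha_jL_j$.*

Let $\Lambda\equiv\max_j\sum_iq_{ji}L_i$. Both $\beta_i$ and $\alpha_ir_i+u_i\beta_i$ are at most $\sum_{j\in S}q_{ji}$. Hence $\sum_i\beta_i\le K$, and the damage is at most $K\Lambda$. By multilinearity, moving $x$ by $d$ in $\ell_1$-norm changes each $\beta_i$ by at most $d$, and $U$ by at most $dK\Lambda$.

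### 2.1 APPROXIMATE EQUILIBRIA

The players' regrets are
$$\mathrm{reg}_i\equiv u_i(\beta_i-\rho_i)^++x_i(\rho_i-\beta_i)^+,\qquad \mathrm{reg}_0\equiv\max_SU(S,x)-U(y,x).$$

**Definition 1** *A profile $(x,y)$ is an $\epsilon$-approximate mixed-strategy Nash equilibrium ($\epsilon$-MSNE) if $\mathrm{reg}_i\le\epsilon$ for every site and $\mathrm{reg}_0\le\epsilon K\Lambda$.*

In End-of-Line, circuits Succ and Pred on $\{0,1\}^m$ define an edge $a\to b$ whenever $b\notin\{a,0^m\}$, $\mathrm{Succ}(a)=b$ and $\mathrm{Pred}(b)=a$. A solution is $0^m$ if it is isolated, or any other vertex of degree one. PPAD consists of the search problems that reduce to End-of-Line [Papadimitriou, 1994]. Allowing SAT gates in the circuits gives $\mathrm{PPAD}^{\mathrm{NP}}$. Our reductions run in polynomial time without an oracle.

**Proposition 1** *Finding an $\epsilon$-MSNE, with $\epsilon$ given in binary, is in $\mathrm{PPAD}^{\mathrm{NP}}$. It is in PPAD when $K$ is bounded by a constant.*

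*Proof.* Take the standard triangulation of $[0,1]^n$ with mesh at most $\epsilon/(10n)$. For each grid point $z$, let $S(z)$ be the lexicographically first best response to $z$. It can be found with a SAT oracle, or by enumeration if $K$ is bounded.

Put $G_i(z)\equiv\beta_i(S(z),z)-\rho_i$ and extend $G$ linearly on each simplex. Let $F(x)$ be $x+G(x)$ clipped to the cube. Its Lipschitz constant is $\mathrm{poly}(n/\epsilon)$. Finding $x$ with $\|F(x)-x\|_\infty\le\epsilon/2$ therefore reduces to End-of-Line, by a reduction that only evaluates $F$ [Papadimitriou, 1994; Etessami and Yannakakis, 2010].

Write such an $x$ as $\sum_k\lambda_kz_k$ within its simplex, and let $y$ play $S(z_k)$ with probability $\lambda_k$. Since $\|x-z_k\|_1\le\epsilon/10$, we have $\mathrm{reg}_0\le\epsilon K\Lambda/5$ and $|G_i(x)-(\beta_i(y,x)-\rho_i)|\le\epsilon/10$. The fixed-point condition gives $u_iG_i^++x_i(-G_i)^+\le\epsilon/2$, so $\mathrm{reg}_i\le\epsilon$.

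To recover $(x,y)$ without an oracle, append to each End-of-Line vertex other than $0^m$ the profile computed from it, and isolate all strings with an incorrect appendix. ∎

## 3 APPROXIMATING MSNE UNDER FEW ATTACKS

Rescale so that $\Lambda=1$, and let $\eta\equiv\epsilon/10$. We may assume that $1/\eta$ is an integer. Call $x$ *sparse* if it has at most $K/\eta$ nonzero entries. Put
$$m\equiv K+K/\eta,\qquad w_{ki}\equiv q_{ki}L_i,\qquad g_k\equiv\|w_k\|_1-c_k .$$
Note that $\|w_k\|_1\le1$.

**Lemma 1** *For every sparse $x$ and every attack $S_0$ with $|S_0|<K$, there is $z\in[0,1]^n$ with $\|z\|_1\le m$ such that, for all $k\notin S_0$,*
$$U(S_0\cup\{k\},x)-U(S_0,x)\le g_k-\langle w_k,z\rangle,$$
*with equality if $x_k=0$.*

*Proof.* Let $t_i\equiv1-(1-\alpha_i)x_i\ge u_i$. The damage at $i$ is $L_i\big(t_i-s_i(t_i-u_ib_ip_i)\big)$. Define $1-z_i\equiv s_i(t_i-u_ib_ip_i)$, evaluated at $S_0$. Then $z_i\le r_i+b_ip_i+x_i$, so $\|z\|_1\le m$.

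Adding $k$ raises the damage at $i\ne k$ by $u_kw_{ki}(1-z_i)$. It raises the damage at $k$ by $u_kw_{kk}s_k\le w_{kk}(1-z_k)$, with equality if $u_k=1$. Summing proves the claim. ∎

The next lemma selects the targets by a bounded search tree, in the manner of representative families [Monien, 1985].

**Lemma 2** *For some $\tau=2^{O(K\epsilon^{-2}\log(2K/\epsilon))}$, one can compute in $O(\tau(n+|E|))$ operations a set $T$ of at most $\tau$ sites such that, for every sparse $x$,*
$$\max_{S\subseteq T}U(S,x)\ge\max_SU(S,x)-2K\eta .$$

*Proof.* Let $\gamma\equiv\eta/m$. Each node of the tree carries a list of restrictions on a site, and the root carries none. At a node, choose a site $k$ with the largest $g_k$ among those obeying the restrictions, if there is one, and add it to $T$. Each child adds one restriction:

- "the site is not $k$"; or
- "its $w$-vector has $i$th entry below $h\gamma$," for a site $i$ and a positive integer $h\le w_{ki}/\gamma$.

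A node has at most $1+1/\gamma$ children. Stop at depth $m+m/\eta$. The tree has the stated size.

Fix a sparse $x$, an attack $S$, and $j\in S\setminus T$. Apply Lemma 1 with $S_0=S\setminus\{j\}$. We walk down the tree, keeping $j$ consistent with all restrictions. The site $k$ chosen at the current node then satisfies $g_k\ge g_j$, and $k\ne j$ because $j\notin T$.

If $k\in S_0$ or $x_k>0$, move to the child that excludes $k$. This happens at most $m$ times. Otherwise, suppose some $i$ with $z_i>\eta$ has $w_{ki}\ge h_i\gamma$, where $h_i\equiv\lfloor w_{ji}/\gamma\rfloor+1$. Then move to the child indexed by $(i,h_i)$. This happens at most once for each such $i$, hence at most $m/\eta$ times.

When neither move applies, we have $k\in T\setminus S_0$, $x_k=0$, and
$$\langle w_k,z\rangle\le\sum_{i:z_i>\eta}(w_{ji}+\gamma)z_i+\eta\|w_k\|_1\le\langle w_j,z\rangle+2\eta .$$
By Lemma 1, replacing $j$ with $k$ loses at most $2\eta$. At most $K$ replacements move $S$ inside $T$. ∎

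**Theorem 1** *An $\epsilon$-MSNE of any IDD game can be computed deterministically with $2^{O(K^2\epsilon^{-3}\log(2K/\epsilon))}(n+|E|)$ arithmetic operations.*

*Proof.* Let $T^+$ be the set of sites $i$ with $q_{ki}>\eta/K$ for some $k\in T$. Then $|T^+|\le|T|K/\eta$. Under any attack inside $T$, a site outside $T^+$ has $\beta_i\le\eta$, so not investing gives it regret at most $\eta$.

Enumerate the sparse vectors $x$ supported in $T^+$ whose entries are multiples of $\eta^2/K$. For each one, use linear programming to find a distribution $y$ on attacks inside $T$ that minimizes the largest of the following numbers:

- $\mathrm{reg}_i$, for $i\in T^+$;
- $\big(\max_{S\subseteq T}U(S,x)-U(y,x)\big)/K$.

Round the coefficients to within $\eta$ first, so that the size of each program depends only on $K$ and $\epsilon$. Return the best pair. The operation count follows from Lemma 2.

For correctness, restrict the attacker to $T$ and raise every $\rho_i$ by $\eta$. This finite game has an exact MSNE $(x^*,y^*)$. If $x_i^*>0$ then $\beta_i>\eta$. Hence $x^*$ is supported in $T^+$, and it is sparse because $\sum_i\beta_i\le K$. With the original prices, each site has regret at most $\eta$.

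Rounding $x^*$ down to our grid moves it by at most $\eta$ in $\ell_1$-norm. This gives a candidate with objective at most $3\eta$, so the returned pair has true objective at most $5\eta$. By Lemma 2, $\mathrm{reg}_0\le7K\eta$. ∎

**On the error scale.** Taking $\epsilon=\epsilon'\min_i\rho_i$ leaves each site with monetary regret at most $\epsilon'C_i$. The dependence on $K$ and $\epsilon$ is too large for practical use. The next two sections show that neither dependence can be made polynomial, under the corresponding complexity assumptions.

## 4 HARDNESS UNDER ONE OR TWO ATTACKS

Call a profile *$\delta$-well-supported* if

- $x_i>0$ implies $\beta_i\ge\rho_i-\delta$;
- $x_i<1$ implies $\beta_i\le\rho_i+\delta$; and
- every attack in the support of $y$ is within $\delta$ of optimal.

In this section $K\Lambda=O(1)$, so an $\epsilon$-MSNE yields an $O(n\sqrt\epsilon)$-well-supported profile [Daskalakis et al., 2009]. Indeed, let each player move to a best response all probability on strategies that are worse by more than $\sqrt\epsilon$. Each player moves $O(\sqrt\epsilon)$ probability, so all $\beta_i$ and $U$ change by $O(n\sqrt\epsilon)$. It therefore suffices to prove hardness for inverse-polynomial $\delta$.

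An *inverter network* has $N$ variables $X_v$, each an input to at most two others. Variable $v$ is of one of two kinds.

- It has one input $a$ and a threshold $\theta_v\in\{0.3,0.7\}$. It is *on* if $X_a\ge\theta_v+0.1$, and *off* if $X_a\le\theta_v-0.1$.
- It has two inputs and $\theta_v=0.7$. It is *on* if both inputs are at least $0.9$, and *off* if one is at most $0.1$.

A solution must have $X_v\le0.1$ when $v$ is on, and $X_v\ge0.9$ when $v$ is off.

**Lemma 3** *Solving inverter networks is PPAD-hard.*

*Proof.* Pure-Circuit asks for values in $\{0,1,\bot\}$ satisfying a cyclic circuit with the following gates. NOT negates a Boolean input. NAND outputs $1$ if some input is $0$, and outputs $0$ if both inputs are $1$. PURIFY has two outputs, at least one of them Boolean, and both copy the input when it is Boolean. The problem is PPAD-hard even if every node is the input of exactly one gate [Deligkas et al., 2022, Corollary 2.3].

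Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and the rest as $\bot$. NOT and NAND are immediate. For PURIFY, apply inverters with thresholds $0.3$ and $0.7$ to the input, and invert each result. Every input is at least $0.4$ or at most $0.6$, so one output is Boolean. Boolean inputs are copied. ∎

In both reductions below, $\mu\equiv1/(100N)$.

### 4.1 ONE ATTACK AND PARTIAL PROTECTION

**Theorem 2** *Fix any rational $\alpha\in[0,1)$. Finding an $\epsilon$-MSNE for inverse-polynomial $\epsilon$ is PPAD-complete when $K=1$ and all $\alpha_i=\alpha$. This holds even on acyclic networks of degree at most four and depth three.*

*Proof.* Let $\nu\equiv(1-\alpha)/5$. For each variable $v$, create a path $A_v\to B_v\to B'_v\to R_v$, and an edge $A_v\to R_a$ for each input $a$. Give each of $A_v,B_v,B'_v$ an edge to its own *sink*. Every edge has transfer probability $1/5$. Add two isolated *decoys*. All attack costs equal $\nu^2/1000$, and the other parameters are as follows.

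| Site | $p$ | $\rho$ | $L$ |
|---|---|---|---|
| $A_v$ | $\nu$ | $\nu\mu$ | $\nu/10$ |
| $B_v$ | $\nu/2$ | $\nu\mu/2$ | $\nu/10$ |
| $B'_v$ | $\nu/20$ | $\nu\mu/2$ | $\nu/10$ |
| $R_v$ | $\nu$ | $5\nu\mu$ | $5$ |
| sink of $A_v$ | $1/10$ | $1/20$ | $500-5\sum_a(\alpha+(1-\alpha)\theta_v)$ |
| other sinks | $1/10$ | $1/20$ | $505$ |
| decoys | $1$ | $3/4$ | $100$ |

Sums over $a$ range over the inputs of $v$. An attack on $i$ causes damage $u_id_i$, and
$$d_i=p_iL_i+\tfrac15\sum_{i\to j}L_j(\alpha+(1-\alpha)u_j),\qquad \beta_i=p_iy_i+\nu\sum_{j\to i}y_ju_j .$$
Take a $\delta$-well-supported profile with $\delta=\nu\mu/1000$, and put $X_v\equiv u_{R_v}$.

One decoy has $y_i\le1/2$ and so does not invest. Every supported attack therefore causes damage at least $100-\delta$. This rules out the empty attack, the sinks and the $R_v$.

Each $A_v,B_v,B'_v$ has $d_i\le103$. If it is attacked, then $u_i\ge0.95$, and hence $p_iy_i\le\rho_i+\delta$. Thus $y_{A_v},y_{B_v}\le1.01\mu$ and $y_{B'_v}\le10.1\mu$.

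These bounds have two consequences. First, no sink invests. Second, a decoy is attacked with positive probability, so no attack causes damage above $100+\delta$. In particular,
$$d_i>100+\delta\ \Longrightarrow\ x_i>0\ \Longrightarrow\ \beta_i\ge\rho_i-\delta. \tag{1}$$
Since sinks do not invest, $d_{B_v},d_{B'_v}\ge101$, and
$$d_{A_v}=100+5\nu\sum_a(X_a-\theta_v)+e_v,\qquad 0\le e_v\le\nu/25 .$$

If $v$ is on, then $d_{A_v}\ge100+\nu/2$, and (1) gives $y_{A_v}\ge0.99\mu$. Then $\beta_{B_v}>0.9\nu\mu$, so $u_{B_v}=0$. Now (1) gives $y_{B'_v}\ge9.9\mu$. Hence $\beta_{R_v}>9\nu\mu$ and $X_v=0$.

If $v$ is off, then $d_{A_v}<100-\delta$, so $y_{A_v}=0$. Now (1) gives $y_{B_v}\ge0.99\mu$, which forces $u_{B'_v}=0$. The at most two other parents of $R_v$ give $\beta_{R_v}\le2.02\nu\mu$, so $X_v=1$.

Thus $X$ solves the network. Membership follows from Proposition 1. ∎

### 4.2 TWO ATTACKS AND NO PROTECTION FROM TRANSFERS

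When every $\alpha_i=1$, site $i$ compares $\beta_i/p_i=\mathbb E[b_is_i]$ with $\Delta_i$. The remaining constructions have *active* sites and *sinks*, which have no outgoing edges. For a small $\xi>0$, active sites have $L_i=\xi$. A sink $k$ has $p_k=\min(1,\xi/L_k)$ and $C_k=c_k=p_kL_k/2$.

For active $i$ and $j$, define the following sums over sinks:
$$\ell_i\equiv\sum_kq_{ik}L_k,\qquad \kappa_{ij}\equiv\sum_kq_{ik}q_{jk}L_k .$$
For a set $S$ of active sites, define
$$\tilde U(S)\equiv\sum_{i\in S}(\ell_iu_i-c_i)-\sum_{\{i,j\}\subseteq S}\kappa_{ij}u_iu_j. \tag{2}$$

**Lemma 4** *If an attack $S$ contains at most two parents of each sink, then $U(S,x)$ is within $\xi|S|$ of $\tilde U$ evaluated at the active part of $S$.*

*Proof.* The transferred losses $L_kr_k$ of the sinks sum to the $\ell$- and $\kappa$-terms of (2). The direct loss of an attacked sink, less its attack cost, is at most $\xi$ in absolute value. The active sites together lose at most $\xi$ for each attacked active site. ∎

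We can add any amount $\kappa>0$ to $\kappa_{ij}$ with a *pair sink*. It is reached from $i$ and $j$ with probability $q_0$ each and has loss $\kappa/q_0^2$. A *private sink* then raises $\ell_i$ to any desired larger value.

**Theorem 3** *Finding an $\epsilon$-MSNE for inverse-polynomial $\epsilon$ is PPAD-complete for transfer-vulnerable games with $K=2$, even on acyclic networks of depth two.*

*Proof.* The $n'=3N+4$ active sites are $A_v,B_v,R_v$ for each $v$, together with four decoys. Let $\tau\equiv\tau_0/n'^2$ for a small absolute constant $\tau_0$, and let $\xi=\delta=\tau^2$. Active sites have $p_i=0.01$ and $c_i=\ell_i-h_i-0.04$, with the following values.

| | $A_v$ | $B_v$ | $R_v$ | decoy |
|---|---|---|---|---|
| $\Delta_i$ | $\mu$ | $4\mu$ | $3\mu$ | $3/4$ |
| $\ell_i$ | $1.05$ | $2$ | $2$ | $2$ |
| $h_i$ | $1$ | $0$ | $1$ | $1$ |

Each site with $h_i=1$ transfers with probability $0.96$ to a common sink of loss $0.96^{-2}$. Each $B_v$ transfers to $A_v$ with probability $0.96$.

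Call the ordered pairs $(R_a,A_v)$, for $a$ an input of $v$, and $(A_v,B_v)$ and $(B_v,R_v)$ *arcs*. Arcs are intended attacks, not network edges. Set $\omega_{ij}=\theta_v+0.1$ on arcs of the first kind and $\omega_{ij}=2$ on the other arcs. Set $\omega_{ij}=0$ on pairs of decoys and $\omega_{ij}=-1$ on all other pairs. Use pair sinks with $q_0=0.01/n'$ to obtain
$$\kappa_{ij}=h_ih_j+\tau(3-\omega_{ij}).$$
Private sinks, reached with probability $0.01$, supply the listed $\ell_i$. Their losses are positive because $1/0.96+400n'^2\tau<1.05$.

Let $V\equiv1.08-3\tau$. Sets of fewer than two active sites, and pairs of $B$-sites, have $\tilde U\le1.04$. Every other pair has
$$\tilde U(\{i,j\})=V+\tau\omega_{ij}-(\ell_i-\kappa_{ij})x_i-(\ell_j-\kappa_{ij})x_j-\kappa_{ij}x_ix_j, \tag{3}$$
where both linear coefficients are at least $0.04$.

Take a $\delta$-well-supported profile. The decoys' attack probabilities sum to at most $2$, so two of them are below $0.7$, and those decoys do not invest. Every supported attack therefore has $\tilde U\ge V-5\tau^2$. By (3), it is an arc or a pair of decoys, and both its members have $x_i=O(\tau)$. Sites that are never attacked do not invest. Hence every active site has $x_i=O(\tau)$, and so $\mathbb E[b_is_i]\le1.01\Delta_i$.

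When an arc is attacked, its head $i$ has $s_i=1$. The arcs entering $i$ thus have total probability at most $1.01\Delta_i$. All arcs together have probability below one, so a pair of decoys is supported. It follows that the attacker's optimal payoff is $V+O(\tau^2)$.

The arcs leaving a site contribute to its $\mathbb E[b_is_i]$ at most

- $2.02\mu$ for $R_v$;
- $3.03\mu$ for $B_v$; and
- $0.05\cdot4.04\mu$ for $A_v$, because $s_{A_v}=1-0.96u_{B_v}\le0.05$ on that arc.

Each bound is below $0.9\Delta_i$. So a non-decoy active site with $x_i>0$ is the head of a supported arc.

Put $P_i\equiv x_i/\tau$. By (3), every arc $(j,i)$ satisfies
$$\omega_{ij}-(\ell_j-h_ih_j)P_j-(\ell_i-h_ih_j)P_i\le O(\tau),$$
and the left side is at least $-O(\tau)$ if the arc is supported. Up to errors $O(\tau)$, we obtain
$$0.05P_{A_v}=\big(\theta_v+0.1-\min_aP_{R_a}\big)^+,\qquad 2P_{B_v}=(2-1.05P_{A_v})^+,\qquad P_{R_v}=(1-P_{B_v})^+ .$$
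Let $X_v\equiv P_{R_v}$. Up to $O(\tau)$, the triple $(P_{A_v},P_{B_v},X_v)$ equals $(0,1,0)$ if $v$ is on. If $v$ is off, then $P_{A_v}\ge4$, $P_{B_v}=0$ and $X_v=1$, again up to $O(\tau)$. Thus $X$ solves the network. Membership follows from Proposition 1. ∎

## 5 HARDNESS UNDER ARBITRARILY MANY ATTACKS

**Theorem 4** *There is a constant $\epsilon>0$ such that finding an $\epsilon$-MSNE of a transfer-vulnerable IDD game with $K=n$ is $\mathrm{PPAD}^{\mathrm{NP}}$-complete. Hardness holds on acyclic networks of bounded degree and depth two, with all parameters drawn from a fixed finite set. It persists if the sites' conditions are weakened to $\frac1n\sum_i\mathrm{reg}_i\le\epsilon$.*

Membership is Proposition 1. For hardness, the sites will store a point $X$, and the attacker will be rewarded for evaluating a Brouwer function near $X$. An attacker who may waste a constant fraction of its payoff cannot be relied on to answer many NP queries. We therefore first reduce the number of queries to a constant, and then protect the rest of the computation with a PCP.

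### 5.1 A BROUWER FUNCTION WITH FEW QUERIES

The first step uses the compute-and-erase idea of Bennett [1973].

**Lemma 5** *End-of-Line with SAT gates reduces to the case in which each evaluation of Succ or Pred makes at most five SAT queries.*

*Proof.* Let $\pi(a)$ be the string of oracle answers in a computation that finds both neighbors of $a$, padded to a fixed positive length.

Two queries test whether a given string is a prefix of $\pi(a)$. Simulate the computation using that string as the answers. Then ask whether all formulas answered "yes" are satisfiable, and whether any formula answered "no" is satisfiable. One further query extends a correct prefix by a bit.

Replace each vertex $a$ by $(a,\pi(a))$, and each edge $a\to b$ by the path
$$(a,\pi(a))\to(a,\pi(a),b,\varnothing)\to\cdots\to(a,\pi(a),b,\pi(b))\to\cdots\to(a,\varnothing,b,\pi(b))\to(b,\pi(b)).$$
The first half writes $\pi(b)$ one bit at a time, and the second half erases $\pi(a)$ from its end. Prepend a path from the new start $(0^m,\varnothing)$ to $(0^m,\pi(0^m))$. Isolate all other strings.

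Each intermediate vertex holds a complete answer string, which determines whether $a\to b$ is an edge. Four queries therefore test validity, and one more finds the required neighbor. The endpoints other than the new start are exactly the pairs $(a,\pi(a))$ with $a$ a solution. ∎

From now on, inner products and norms on $\mathbb R^d$ are normalized: $\langle X,Y\rangle\equiv\frac1d\sum_iX_iY_i$.

We use the construction of Rubinstein [2016, Section 3], which extends that of Hirsch et al. [1989], rescaled to the unit cube. Its locality is also described by Babichenko and Rubinstein [2017, Section 2.1].

**Fact 1** *There are constants $\lambda,\epsilon_0,t_0>0$ such that any End-of-Line instance on $\{0,1\}^m$, with Succ and Pred given as black boxes, defines a function $f:[0,1]^d\to[0,1]^d$, $d=O(m)$, with these properties.*

1. *$f$ is $\lambda$-Lipschitz.*
2. *$f$ can be evaluated to any fixed accuracy in polynomial time, with at most $t_0$ calls to Succ and Pred.*
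3. *Any $X$ with $\|f(X)-X\|\le\epsilon_0$ is close to the error-correcting encoding of a solution, which can be decoded from $X$ in polynomial time.*

Apply Fact 1 to the instance from Lemma 5. Let $\theta$ be the reciprocal of an integer, small enough that
$$2(\lambda+1)\sqrt{3\theta}+3\theta\le\epsilon_0^2, \tag{4}$$
and let $G\equiv\{0,\theta,2\theta,\dots,1\}$. We obtain a clocked polynomial-time algorithm which, on input $z\in G^d$, makes exactly $t\equiv5t_0$ SAT queries and returns $\tilde f(z)$ within $\theta$ of $f(z)$ in each coordinate.

A *transcript* is a triple $(z,a,\sigma)\in G^d\times\{0,1\}^t\times\{0,1\}^d$ such that, when the algorithm runs on $z$ with $a$ as its oracle answers,

- every formula answered $1$ is satisfiable; and
- $\sigma_i=1$ exactly when the $i$th output exceeds $z_i$.

Transcripts can be recognized in nondeterministic polynomial time. For each $z$, the true answer string occurs in a transcript and is the lexicographically largest that does, because a first wrong answer can only be a $0$ (cf. Krentel [1988]).

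Encode a transcript with $D\equiv d(|G|+t+1)$ bits. For each coordinate $i$, write the indicators $[z_i=g]$ for $g\in G$, a copy of $a$, and $\sigma_i$.

### 5.2 A ROBUST ENCODING OF TRANSCRIPTS

We need assignment testers, also called PCPs of proximity [Ben-Sasson et al., 2006; Dinur and Reingold, 2006; Dinur, 2007].

**Fact 2** *For some constant $\gamma>0$, a polynomial-time algorithm converts any satisfiable Boolean circuit into constraints of bounded arity on its inputs and on auxiliary Boolean variables. Every accepted input extends to a satisfying assignment. An assignment whose input part is at relative Hamming distance $\zeta$ from the accepted set violates at least a $\gamma\zeta$ fraction of the constraints.*

For a vertex set $I$ of a graph, let $e(I)$ be the number of edges inside $I$.

**Lemma 6** *There is a constant integer $W$ for which one can construct in polynomial time integers $J$ and $a^*$ and a bounded-degree graph $H$ with $O(DJ)$ vertices. The graph has $J$ distinct vertices, called ports, for each of the $D$ bits. With $\mathrm{def}(I)\equiv a^*-|I|+2e(I)$, the following hold.*

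1. *Every transcript has a set $I$ with $\mathrm{def}(I)=0$ whose ports are exactly those of its $1$-bits.*
2. *Every set $I$ disagrees with some transcript on at most $W\,\mathrm{def}(I)$ ports.*

*Proof.* Take a circuit that checks an encoded transcript and its witness. Repeat the transcript until it forms at least half the input, and let the circuit check that the repetitions agree. Apply Fact 2 and identify the repeated variables. Soundness now holds with constant $\gamma/2$ for the distance to the set of transcripts. Let $J$ be the number of constraints, and repeat each constraint $D$ times.

Next apply the degree reduction of Papadimitriou and Yannakakis [1991]. Make a copy of each variable for each of its occurrences, plus $J$ *port copies* for each transcript bit. Join the copies of each variable by equality constraints along a bounded-degree expander with edge expansion at least one.

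Suppose an assignment violates $k$ constraints. Giving every variable its majority value changes at most as many copies as there are violated equalities. The result violates at most $k$ of the $DJ$ original constraints, so it is within $2k/(\gamma J)$ bits of a transcript. The given assignment thus disagrees with that transcript on at most $(1+2/\gamma)k$ port copies.

Finally, form the conflict graph [Feige et al., 1996]. Each constraint gives a clique of its satisfying local assignments, and each copy gives a clique of its two values. Inconsistent vertices are adjacent. Let $a^*$ be the number of cliques, and let the ports be the value-$1$ vertices of the port copies. Property 1 is immediate.

For property 2, delete at most $e(I)$ vertices from $I$ to get an independent set $I'$. Then
$$0\le a^*-|I'|\le\mathrm{def}(I)-e(I).$$
So we deleted at most $\mathrm{def}(I)$ vertices, and $I'$ misses at most $\mathrm{def}(I)$ cliques. Extend $I'$ to a full assignment. It violates at most $\mathrm{def}(I)$ constraints and disagrees with $I$ on at most $2\,\mathrm{def}(I)$ ports. Any integer $W\ge3+2/\gamma$ works. ∎

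### 5.3 THE GAME

The active sites are the vertices of $H$, called *switches*, and $N\equiv dJ$ *registers* $(i,r)$, with $i\le d$ and $r\le J$. Write
$$X_{ir}\equiv u_{(i,r)},\qquad X_i\equiv\frac1J\sum_rX_{ir}.$$
Assign each switch a weight $\omega_j$:

- the $r$th port of $[z_i=g]$ has weight $1-g^2-2(1-g)X_{ir}=(1-X_{ir})^2-(g-X_{ir})^2$;
- every port of a copy of $a_k$ has weight $\theta2^{-k}$;
- all other switches have weight $0$.

Thus $|\omega_j|\le1$. Let $\omega_j^0$ be the value of $\omega_j$ when all $X_{ir}=0$. We want the attacker to choose a set $I$ of switches maximizing
$$\Psi(I)\equiv-2W\,\mathrm{def}(I)+\sum_{j\in I}\omega_j .$$

Let $M$ be a large integer constant. Use the construction of Section 4.2 with $\xi=1/M$. Every active site has $p_i=1/4$ and $\ell_i=M$.

- A switch has $c_j=M-2W-\omega_j^0$ and $\Delta_j=1-1/M$.
- A register has attack cost $1$ and $\Delta=3/4$.
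- Adjacent vertices of $H$ have $\kappa=4W$. Register $(i,r)$ and the $r$th port of $[z_i=g]$ have $\kappa=2(1-g)$. All other $\kappa$ vanish.
- The $r$th port of $\sigma_i$, denoted $o(i,r)$, transfers to register $(i,r)$ with probability $1/2$.

Each active site has a bounded number of pair sinks. Choose a constant $q_0$ so that its transfer probabilities to them sum to at most $1/8$. Private sinks are reached with probability $1/8$, and their losses are positive for large $M$.

The game satisfies Assumption 1 and has the structure stated in Theorem 4. Also $n=O(N)$ and $\Lambda\le M+1$. Here and below, constants in $O(\cdot)$ may depend on $\theta$ but not on $M$ or the instance.

### 5.4 PROOF OF THEOREM 4

Set $\epsilon\equiv M^{-2}$. Suppose that $\mathrm{reg}_0\le\epsilon n\Lambda$ and $\sum_i\mathrm{reg}_i\le\epsilon n$. Then
$$\mathrm{reg}_0=O(N/M),\qquad\sum_i\mathrm{reg}_i=O(N/M^2).$$
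Draw an attack from $y$. Let $I$ be its set of switches and $Q$ its set of registers. By Lemma 4, no rule for modifying the attack raises $\mathbb E\,\tilde U$ by more than $O(N/M)$. Below, $j$ ranges over switches and $k$ over registers.

**Exposed registers are attacked.** Adding a register $k$ raises $\tilde U$ by at least $(M-O(1))u_k-1$. Considering the rule that adds all registers gives
$$\sum_ku_k(1-y_k)=O(N/M). \tag{5}$$

**Switches invest little.** Removing all switches raises $\tilde U$ by at least $\sum_{j\in I}(Mx_j-2W-1)$. Hence $\sum_jx_jy_j=O(N/M)$.

A switch has no parents, so $4\,\mathrm{reg}_j\ge x_j(1-1/M-y_j)$. Therefore
$$\sum_jx_j(1-y_j)\le\frac1M\sum_jx_j+O(N/M^2).$$
Adding the two bounds and then substituting back gives
$$\sum_jx_j=O(N/M),\qquad\sum_jx_j(1-y_j)=O(N/M^2). \tag{6}$$

**The attacker nearly maximizes $\Psi$.** For every set $I'$ of switches, (2) and bounded degree give
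$$\tilde U(I'\cup Q)=\Psi(I')-M\sum_{j\in I'}x_j+\Phi(Q)+O\Big(\sum_jx_j+\sum_{k\notin Q}u_k\Big),$$
where $\Phi(Q)$ does not depend on $I'$. Consider the rule that replaces $I$ by a maximizer of $\Psi$. By (5) and (6),
$$\mathbb E[\max\Psi-\Psi(I)]\le M\sum_jx_j(1-y_j)+O(N/M)=O(N/M). \tag{7}$$

**The attack encodes a correct evaluation near $X$.** The ports of the $1$-bits of a transcript have total weight
$$V(z,a,\sigma)=N\Big(\|\mathbf 1-X\|^2-\|z-X\|^2+\theta\sum_{l=1}^t2^{-l}a_l\Big).$$
Here we used that each weight is affine in $X_{ir}$. By Lemma 6(1), $\max\Psi\ge\max V$.

Let $(z,a,\sigma)$ be a transcript assigned to $I$ by Lemma 6(2), and let $\mathrm{err}(I)$ count the ports on which they disagree. Since $|\omega_j|\le1$ and $\mathrm{err}(I)\le W\,\mathrm{def}(I)$,
$$\Psi(I)\le V(z,a,\sigma)-\mathrm{err}(I).$$
By (7), both $\mathbb E\,\mathrm{err}(I)$ and $\mathbb E[\max V-V(z,a,\sigma)]$ are $O(N/M)$.

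If $a$ is not the true answer string for $z$, correcting it raises $V$ by at least $N\theta2^{-t}$. Also, some grid point is within $\theta$ of $X$, and the last term in $V$ is at most $N\theta$. It follows that
$$\Pr[a\text{ is wrong}]=O(1/M),\qquad\mathbb E\|z-X\|^2\le2\theta+O(1/M). \tag{8}$$

**The registers hold an approximate fixed point.** Consider $k=(i,r)$ and its only parent $o=o(i,r)$. Put
$$\phi\equiv4(\beta_k-\rho_k)=\mathbb E[b_k(1-b_ou_o/2)]-\tfrac34,\qquad\phi^0\equiv\tfrac14(1-2y_o).$$
Then $\phi^0-(1-y_k)\le\phi\le\phi^0+x_o$. For every $u'\in[0,1]$,
$$(u_k-u')\phi^0\le u_k(\phi^0)^++x_k(-\phi^0)^+\le4\,\mathrm{reg}_k+u_k(1-y_k)+x_o .$$
Take $u'=f_i(X)$ and sum over registers. By (5) and (6),
$$\sum_{i,r}(f_i(X)-X_{ir})(2y_{o(i,r)}-1)\le O(N/M).$$
Moreover, $\sum_{i,r}|y_{o(i,r)}-\mathbb E\sigma_i|\le\mathbb E\,\mathrm{err}(I)=O(N/M)$. With $\Gamma\equiv f(X)-X$, we conclude that
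$$\mathbb E\langle\Gamma,2\sigma-\mathbf 1\rangle\le O(1/M). \tag{9}$$

When $a$ is correct, put $\tilde\Gamma\equiv\tilde f(z)-z$. Then $(2\sigma_i-1)\tilde\Gamma_i=|\tilde\Gamma_i|$, so
$$\Gamma_i(2\sigma_i-1)\ge|\Gamma_i|-2|\Gamma_i-\tilde\Gamma_i|\ge\Gamma_i^2-2|\Gamma_i-\tilde\Gamma_i| .$$
The Lipschitz bound gives $\|\Gamma-\tilde\Gamma\|\le(\lambda+1)\|z-X\|+\theta$. When $a$ is wrong, the inner product in (9) is still at least $-1$. Combining (8), (9) and the Cauchy–Schwarz inequality,
$$\|f(X)-X\|^2\le2(\lambda+1)\sqrt{2\theta+O(1/M)}+2\theta+O(1/M).$$
By (4), the right side is at most $\epsilon_0^2$ for a sufficiently large constant $M$. The point $X$ is read directly from the investment probabilities. Fact 1 and Lemma 5 turn it into a solution of the original End-of-Line instance with SAT gates. ∎

**On the constants.** The error in Theorem 4 inherits the constants of Facts 1 and 2 and is very small. Since the parameters come from a finite set, each site's payoff range is $\Theta(1)$ and the attacker's is $\Theta(n)$. The theorem therefore also holds when every player's payoffs are scaled to $[0,1]$. We do not know how large a constant error remains hard.
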